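# Minimax One-round Distributed Sparse Linear Discriminant Analysis with a Sparse Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse discriminant direction in dimension $d$ from $N$ observations spread over $m$ machines. Each machine sends one message of $B$ bits, and the precision matrix has at most $s'$ nonzero entries per column. Tian and Gu showed that averaging debiased estimators reaches the centralized rate when $m\lesssim\sqrt{N/\log d}/\max(s,s')$. We improve their $\ell_\infty$, $\ell_2$ and $\ell_1$ bounds under a weaker sample size condition. At the same communication cost, the maximum becomes a minimum and the error no longer stalls as machines are added. With order $d\min(s,s'^2)\log d$ bits, any polynomial number of machines is allowed. For graphs of bounded degree this is $d\log d$ bits, whatever $s$ is. We also prove a lower bound for all one-round protocols when $d$ is polynomially larger than the local sample size. It determines the minimax $\ell_\infty$ error and the model selection threshold up to constants, apart from a boundary range in which a factor of at most $\sqrt{\log d}$ remains.

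## 1 Introduction

Classification problems often have far more features than observations, and linear discriminant analysis (LDA) is the basic model for them. Suppose that the two classes are $N(\mu_1,\Sigma^*)$ and $N(\mu_2,\Sigma^*)$ in $\mathbb R^d$. Write $\Theta^*=\Sigma^{*-1}$ and $\mu_d=\mu_1-\mu_2$. Under equal priors, the Bayes rule assigns $z$ to the first class when

$$\big(z-(\mu_1+\mu_2)/2\big)^\top\beta^*>0,\qquad \beta^*=\Theta^*\mu_d. \tag{1.1}$$

For sparse $\beta^*$, Cai and Liu (2011) introduced an estimator based on the sample moments $\widehat\Sigma$ and $\widehat\mu_d$:

$$\operatorname{argmin}_\beta\|\beta\|_1\quad\text{subject to}\quad\|\widehat\Sigma\beta-\widehat\mu_d\|_\infty\le\lambda. \tag{1.2}$$

Now let $N=mn$ observations be stored on $m$ workers, each of which may send one message to a master. Tian and Gu (2017) debias (1.2) on every worker, average the results and threshold. Suppose that $\beta^*$ is $s$-sparse, and that the columns of $\Theta^*$ are $s'$-sparse with $\ell_1$ norm at most $M$. For $n\gtrsim\max(s,s')\log d$, their Theorem 4.6 gives

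$$\|\bar\beta-\beta^*\|_\infty\lesssim M\|\beta^*\|_1\Big(\sqrt{\frac{\log d}{N}}+\max(s,s')\frac{m\log d}{N}\Big). \tag{1.3}$$

Their $\ell_2$ and $\ell_1$ bounds are $\sqrt s$ and $s$ times as large. The second term depends on $n$ rather than $N$, so beyond some point additional machines do not help.

In this paper we ask what can replace that term under the same structural assumptions. Put

$$L=\log d,\qquad s_0=\min(s,s'),\qquad T=\frac{mB}{d},\qquad \Psi=s_0L+s_0^2\log\Big(1+\frac{sL}{s_0^2}\Big),$$

where $B$ is the message length in bits. Under the conditions of Corollary 4.8, the minimax $\ell_\infty$ error over all one-round protocols has order

$$\mathcal R=\sqrt{\frac LN}+\sqrt{\frac Ln}\,\min\Big\{1,\ s_0\sqrt{\frac Ln},\ \sqrt{\frac{\Psi}{T}}\Big\}. \tag{1.4}$$

With many machines, the centralized rate therefore costs order $d\Psi$ bits per machine. Up to logarithms, $\Psi$ equals $\min(s,s'^2)$, so sparsity of the graph saves communication precisely when its degree is below $\sqrt s$.

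In our protocol, each worker sends a pilot estimator, its residual and a few coarsely quantized observations. The master pools the observations to learn the graph. It needs the graph only to correct the small error of the pilots, so a small pooled sample suffices.

**Notation** We write $[n]=\{1,\dots,n\}$, $e_j$ for a basis vector and $1_S$ for the indicator vector of $S$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $\|\cdot\|_{\infty,\infty}$ is the largest absolute entry. The operators $\mathrm{HT}(x,t)=x\mathbb 1\{|x|>t\}$ and $\mathrm{ST}(x,t)=\operatorname{sign}(x)(|x|-t)_+$ act entrywise. The smallest nonzero $|\beta_j^*|$ is $\beta_{\min}$. Constants $C,c$ may change between occurrences and depend only on the constants $K,r,\gamma$ introduced below. "With high probability" (w.h.p.) means with probability at least $1-d^{-C}$, where the exponent can be made as large as needed by enlarging the other constants.

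## 2 Related Work

We first discuss distributed estimation, and then the sources of the tools that we use.

The averaging method of Tian and Gu (2017) follows the regression methods of Lee et al. (2017) and Battey et al. (2018), which restrict $m$ in a similar way. Wang et al. (2017) and Jordan et al. (2019) relax this restriction by repeated Newton-type corrections at the master, and Chen and Sun (2022) do so for sparse LDA. These methods need several rounds. Our correction has the same form, but nothing is sent back to the workers. Li and Zhao (2022) treat distributed LDA without sparsity. Fonseca and Nadler (2023) recover supports with sublinear communication at larger signal strengths. Salehkaleybar et al. (2021) show that one-shot methods for general convex losses can keep improving with $m$, with an exponent that deteriorates with the dimension.

For one coefficient in centralized regression, Javanmard and Montanari (2018) and Bellec and Zhang (2022) identified the optimal debiasing remainder $\min\{s_0L/n,M\sqrt{L/n}\}$. The first two entries of the minimum in (1.4) are its counterparts for LDA. Our main contributions are the third entry and the lower bound under a bit budget. The elbow in $\Psi$ comes from the theory of linear functionals of sparse vectors, as does the use of thresholding to attain it (Collier et al., 2017; Xie and Huang, 2025).

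Our protocol also uses the following known ideas:

- tuning (1.2) without $\|\beta^*\|_1$ (Cai and Zhang, 2019);
- sample splitting to obtain a product-form bias (Chernozhukov et al., 2018);
- approachability with an exponential potential (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006);
- dithering with exactly Gaussian error (Agustsson and Theis, 2020; Hegazy and Li, 2022).

Among lower bounds, Braverman et al. (2016) show that sparse mean estimation at the centralized rate needs nearly $d$ bits per machine. Hadar et al. (2019) show that one bit is worth about one sample for estimating a correlation between two parties. Dagan and Shamir (2018) study a hidden correlated pair and observe that exchanging raw samples helps when $n<d$. Their Gaussian lower bound assumes $n\gtrsim d^6$, the opposite of our regime. Our proof borrows the average correlation argument for statistical queries (Feldman et al., 2017) and decoupling through the mutual information with individual samples (Bu et al., 2020).

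## 3 Distributed Sparse Linear Discriminant Analysis under a Bit Budget

This section describes the model and the protocol.

Each worker holds $n_1=rn$ observations $X_t\sim N(\mu_1,\Sigma^*)$ and $n-n_1$ observations $Y_t\sim N(\mu_2,\Sigma^*)$, all independent, where $r\in(0,1/2]$ is constant. In a *one-round $B$-bit protocol*, every worker sends a string of $B$ bits computed from its own data. The master holds no data. Private and shared randomness are allowed. Tuning parameters may depend on the quantities $K,M,\Delta,s,s'$ of Section 4. Set

$$\lambda=\Delta\sqrt{L/n},\qquad\lambda_N=\Delta\sqrt{L/N},\qquad R_0=\min\{\Delta,\sqrt s\,\lambda\}.$$

---
**Algorithm 1** One-round sparse LDA with a pooled correction

**Workers:**

1. Compute the pilot $b_1$ by (3.2) and the debiased estimator $\widetilde\beta$ by (3.3).
2. Transmit $\widetilde\beta$, $b_1$ and the residual $g(b_1)$ at noise level $\Delta/\sqrt n$.
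3. Transmit $n_B$ unused centered observations at noise level $1$.

**Master:**

4. Average the three vectors over the workers, obtaining $\widehat\beta^{\rm avg}$, $\bar b$ and $\bar g$.
5. Let $\widehat\beta$ be $\widehat\beta^{\rm avg}$ or one of the vectors $\bar b+\widehat h_i$ from (3.5). The choice depends only on the known parameters and is given in Appendix A.1.
6. Return $\bar\beta=\mathrm{HT}(\widehat\beta,C\varepsilon)$, with $\varepsilon$ as in Theorem 4.4.
---

Both sides use an online routine that approximately solves $\Sigma^*V=G$. Its inputs are a starting vector or matrix $V_0$, a radius $R$, a scale $\omega$, and unbiased estimates $(G_t,A_t)_{t\le\nu}$ of $(G,\Sigma^*)$. If $U=\sum_i\sigma_ip_iq_i^\top$ is a singular value decomposition with $\sigma_i>0$, let $\operatorname{pol}(U)=\sum_ip_iq_i^\top$. Starting from $E_0=0$, with $\eta=\sqrt{L/\nu}/\omega$ and entrywise $\sinh$, iterate

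$$V_t=V_0+K^2R\operatorname{pol}\big(\sinh(\eta E_{t-1})\big),\qquad E_t=E_{t-1}+G_t-A_tV_t. \tag{3.1}$$

We denote the output $\nu^{-1}\sum_tV_t$ by $\operatorname{Cal}(V_0,R,\omega;(G_t,A_t))$ and call this step calibration.

A worker forms the independent pairs

$$D_t=\tfrac12(X_{2t-1}+X_{2t}-Y_{2t-1}-Y_{2t})\sim N(\mu_d,\Sigma^*),\qquad Z_t=\tfrac1{\sqrt2}(X_{2t-1}-X_{2t})\sim N(0,\Sigma^*),$$

and divides them into folds $I_1,\dots,I_4$ of size $n_0=\lfloor n_1/8\rfloor$. Let $\widehat\mu_d$ and $\widehat\Sigma$ be the averages of $D_t$ and $Z_tZ_t^\top$ over $I_1$. With $C_0$ as in Theorem 4.4, let $b_0$ solve (1.2) with tolerance $C\lambda$ if $n\ge C_0sL$, and let $b_0=0$ otherwise. Define

$$b_1=\operatorname{Cal}\big(b_0,CR_0,\Delta;(D_t,Z_tZ_t^\top)_{t\in I_2}\big),\qquad g(b)=\frac1{n_0}\sum_{t\in I_3}(D_t-Z_tZ_t^\top b). \tag{3.2}$$

The debiased estimator is

$$\widetilde\beta=b+\Omega^\top g(b), \tag{3.3}$$

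where $(b,\Omega)$ depends on which sparsity is smaller.

- If $s\le s'$, take $b=b_0$ and $\Omega=\operatorname{Cal}(0,K,1;(I,Z_tZ_t^\top)_{t\in I_2})$.
- If $s'<s$, take $b=b_1$. Form the CLIME matrix (Cai et al., 2011), whose $j$-th column minimizes $\|\theta\|_1$ subject to $\|\widehat\Sigma\theta-e_j\|_\infty\le C\sqrt{L/n}$. Let $\Omega$ be a matrix nearest to it in $\|\cdot\|_1$ among those with $\|\Omega\|_2\le K$.

To *transmit $x$ at noise level $\sigma$* is to use the code of Lemma A.2, from which the master recovers $x+N(0,\sigma^2I)$. Step 3 transmits $n_B=\min\{\lfloor cB/d\rfloor,n_0\}$ of the vectors $Z_t$, $t\in I_4$. A worker whose encoding exceeds $B$ bits sends a fixed string instead.

The master thus has at least $2\nu$ independent vectors $\widetilde Z_t\sim N(0,\Sigma^*+I)$, where $\nu=\lfloor mn_B/2\rfloor$. It sets $A_t=\widetilde Z_t\widetilde Z_t^\top-I$, $\widetilde\Sigma=\nu^{-1}\sum_{\nu<t\le2\nu}A_t$ and $x=\mathrm{ST}(\bar g,C\lambda_N)$. It then computes

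$$\widehat\Theta=\mathrm{ST}\Big(\operatorname{Cal}\big(0,K,1;(I,A_t)_{t\le\nu}\big),\,CM\sqrt{L/\nu}\Big),\qquad\widetilde\Theta=\widehat\Theta+\widehat\Theta^\top-\widehat\Theta^\top\widetilde\Sigma\widehat\Theta. \tag{3.4}$$

Let $\tau=C\sqrt\Psi/s'$ if $s'\le s$, and $\tau=0$ otherwise. The candidate corrections are

$$\begin{aligned}\widehat h_0&=0,&\widehat h_1&=\operatorname{Cal}\big(0,CR_0,R_0;(x,A_t)_{t\le\nu}\big),\\ \widehat h_2&=\widehat\Theta x,&\widehat h_3&=\mathrm{ST}(\widetilde\Theta,\tau/\sqrt\nu)\,x+\widehat\Theta(\bar g-x).\end{aligned} \tag{3.5}$$

Every step is a convex program of polynomial size, a singular value decomposition or elementary arithmetic. Shared randomness enters only through quantization. If real vectors may be sent, as in Tian and Gu (2017), the message consists of $n_B+3$ vectors and the master can add the noise itself.

## 4 Main Theory

We begin with the assumptions. The first two are those of Tian and Gu (2017), and the third fixes notation for the size of $\beta^*$.

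**Assumption 4.1.** *The eigenvalues of $\Sigma^*$ lie in $[1/K,K]$ for a constant $K\ge1$.*

**Assumption 4.2.** *Every column of $\Theta^*$ has at most $s'$ nonzero entries, and $\|\Theta^*\|_1\le M$, where $M\ge1$.*

**Assumption 4.3.** *$\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le\Delta$, where $s,\Delta\ge1$.*

Our first result bounds the error of Algorithm 1. Both $M$ and $\Delta$ may grow with $d$.

**Theorem 4.4.** *Fix $\gamma\ge1$. Suppose that Assumptions 4.1–4.3 hold, $d\ge3$, $m\le d^\gamma$, $n\ge C_0s_0L$ and $B\ge C_0d\log(2+n/d)$, where $C_0$ is a sufficiently large constant. Define*

$$\begin{aligned}\varepsilon_1&=\Delta\Big(\sqrt{\frac LN}+\min(s,s')\frac{mL}{N}\Big),\\ \varepsilon_2&=M\Delta\Big(\sqrt{\frac LN}+\sqrt{\frac Ln}\min\Big\{1,\sqrt{\frac{\min(s,s'^2)L}{T}}\Big\}\Big),\\ \varepsilon_3&=\Delta\Big(\sqrt{\frac LN}+\sqrt{\frac Ln}\sqrt{\frac\Psi T}\Big)\quad\text{if }C_0M^4s'^3L\le T\le N,\end{aligned}$$

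*and $\varepsilon_3=\infty$ otherwise. Let $\varepsilon=\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$. With probability at least $1-1/d$,*

$$\|\bar\beta-\beta^*\|_\infty\le C\varepsilon,\qquad\|\bar\beta-\beta^*\|_2\le C\sqrt s\,\varepsilon,\qquad\|\bar\beta-\beta^*\|_1\le Cs\,\varepsilon. \tag{4.1}$$

**Remark 4.5.** The bound $\varepsilon_1$ already improves (1.3). It replaces $\max(s,s')$ by $\min(s,s')$, both in the error and in the condition on $n$. It also replaces $M\|\beta^*\|_1$ by $\max(1,\|\beta^*\|_2)$. The floor at $1$ is no loss, because the proof of (1.3) uses $\|\beta^*\|_1\gtrsim1$ to absorb the error of the sample means. The condition $m\le d^\gamma$ is no loss either, because (1.3) is stated with probability $1-18m/d-4/d$. The larger change is in $\varepsilon_2$ and $\varepsilon_3$. Since $nT=NB/d$, they decay as $N^{-1/2}$ when $m$ grows and $n$ stays fixed.

**Corollary 4.6.** *In the setting of Theorem 4.4, suppose that*

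$$m\lesssim\frac{\sqrt{N/L}}{\min(s,s')}\qquad\text{or}\qquad B\gtrsim d\min(s,s'^2)L.$$

*Then (4.1) holds with $M\Delta\sqrt{L/N}$ in place of $\varepsilon$. In the first case the factor $M$ can be dropped.*

For example, the covariance $\Sigma^*_{jk}=0.8^{|j-k|}$ simulated by Tian and Gu (2017) has $s'=3$. In that model, $O(\log(dn))$ bits per coordinate give the centralized rate for every $s\le d$ and $m\le d^\gamma$, once $n\gtrsim\log d$.

The next theorem applies to every one-round protocol, regardless of its computational cost.

**Theorem 4.7.** *There are absolute constants $c,d_0>0$ with the following property. Let $K,M,s,s'\ge2$, $n\ge sL$, $d\ge\max\{d_0,n^6s^3\}$, $B\ge d$ and $m\ge1$. For every one-round $B$-bit protocol with output $\widehat\beta$, there is a distribution satisfying Assumptions 4.1–4.3 and $\beta_{\min}\ge2c\mathcal R$ under which*

$$\mathbb P\Big(\|\widehat\beta-\beta^*\|_\infty\ge c\mathcal R\ \text{ and }\ \operatorname{supp}\widehat\beta\ne\operatorname{supp}\beta^*\Big)\ge\frac12.$$

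**Corollary 4.8.** *Let $M$ and $\Delta$ be constants, and let the conditions of Theorems 4.4 and 4.7 hold. Then $\varepsilon\lesssim\sqrt L\,\mathcal R$. Moreover $\varepsilon\lesssim\mathcal R$, so that $\mathcal R$ is the minimax $\ell_\infty$ rate, if at least one of the following holds:*

1. *$s'\ge\min\{s,\sqrt{sL}\}$;*
2. *$s\ge s'^2d^{\delta}$ for a constant $\delta>0$;*
3. *$n\ge s_0^3L^2$.*

*In these cases the rate $\sqrt{L/N}$ is attainable in one round if and only if*

$$m\lesssim\max\big\{1,\sqrt{N/L}/s_0\big\}\qquad\text{or}\qquad B\gtrsim d\Psi. \tag{4.2}$$

**Remark 4.9.** The critical message length $d\Psi$ has order $d\log d$ for bounded degree. It has order $ds'^2\log d$ in case 2, and saturates at $ds\log d$ in case 1. We have not optimized the exponents in $d\ge n^6s^3$. Some restriction of this kind is to be expected, because for $n>d+3$ a rescaled plug-in estimator of $\beta^*$ is exactly unbiased.

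Finally, the $\ell_\infty$ bound yields model selection consistency, with no irrepresentable condition.

**Theorem 4.10.** *In the setting of Theorem 4.4, if $\beta_{\min}>C\varepsilon$, then $\operatorname{sign}(\bar\beta)=\operatorname{sign}(\beta^*)$ with probability at least $1-1/d$. In the three cases of Corollary 4.8, this signal strength is also necessary, up to a constant, for every one-round $B$-bit protocol.*

## 5 Conclusions and Future Work

The limit on the number of machines in one-round sparse LDA can be removed. When the precision matrix is sparse, the price is about $\min(s,s'^2)$ bits per coordinate, up to logarithms, and in high dimension no protocol pays less.

Several questions remain open. Our lower bound concerns the $\ell_\infty$ loss and support recovery, so we do not claim that the $\ell_2$ and $\ell_1$ bounds are optimal at every budget. The lower bound also leaves out the range $n<d<n^6s^3$. We have not studied data-driven tuning or numerical performance.

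## A Proof of the Main Theory

The upper bound rests on four lemmas, proved in Appendix B. We analyze the protocol as if no message were truncated, and Lemma A.3 shows that w.h.p. none is. Since $m\le d^\gamma$, union bounds over workers and coordinates preserve high probability.

**Lemma A.1.** *Let $(G_t,A_t)_{t\le\nu}$ be i.i.d. with mean $(G,\Sigma^*)$, where $G$ has at most $d$ columns, $\nu\ge CL$ and $\|\Theta^*G-V_0\|_2\le R$. Suppose that every entry of $G_t-A_tV$ has sub-exponential norm $O(\omega)$ whenever $\|V-V_0\|_2\le K^2R$. Then the output $\bar V$ of (3.1) satisfies $\|\bar V-V_0\|_2\le K^2R$, and w.h.p.*

$$\|G-\Sigma^*\bar V\|_{\infty,\infty}\le C\omega\sqrt{L/\nu}.$$

**Lemma A.2.** *With shared randomness, a vector $x\in\mathbb R^p$, $p\ge d$, can be encoded so that the decoded vector has law $N(x,\sigma^2I)$. W.h.p. the code has at most $Cp\log(2+\|x\|_2/(\sigma\sqrt p))$ bits.*

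**Lemma A.3.** *Let $h=\beta^*-m^{-1}\sum_lb_1^{(l)}$, where $l$ indexes the workers, and let $\zeta=\bar g-\Sigma^*h$. W.h.p. no message is truncated, $\|\widehat\beta^{\rm avg}-\beta^*\|_\infty\le C\varepsilon_1$, and*

$$\|\Sigma^*h\|_\infty\le C\lambda,\qquad\|\Sigma^*h\|_2\le CR_0,\qquad\|\bar b+h-\beta^*\|_\infty+\|\zeta\|_\infty+\|\Theta^*\zeta\|_\infty\le C\lambda_N.$$

**Lemma A.4.** *Let $x$ be fixed with $\|x\|_\infty\le C\lambda$ and $\|x\|_2\le CR_0$, and let $\nu\ge CL$. W.h.p.*

$$\|\widehat h_1-\Theta^*x\|_\infty\le CMR_0\sqrt{L/\nu},\qquad\|\widehat h_2-\Theta^*x\|_\infty\le CMs'\lambda\sqrt{L/\nu}.$$

*If $\nu\ge CM^4s'^3L$, then w.h.p. also $\|\widehat\Theta-\Theta^*\|_\infty\le C$ and*

$$\|\mathrm{ST}(\widetilde\Theta,\tau/\sqrt\nu)x-\Theta^*x\|_\infty\le C\lambda\sqrt{\Psi/\nu}.$$

### A.1 Proof of Theorem 4.4

Work on the event of Lemma A.3. The threshold defining $x$ exceeds $\|\zeta\|_\infty$, so $|x_i|\le|(\Sigma^*h)_i|$ for all $i$, and $\|x-\Sigma^*h\|_\infty\le C\lambda_N$. Hence $\|\Theta^*x-h\|_\infty\le CM\lambda_N$. The vector $x$ is independent of the pooled sample, so Lemma A.4 applies. Note that $\nu\asymp\min(T,N)$, and that

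$$\|\bar b+\widehat h_i-\beta^*\|_\infty\le C\lambda_N+\|\widehat h_i-h\|_\infty.$$

The estimator $\widehat\beta^{\rm avg}$ attains $C\varepsilon_1$ by Lemma A.3.

For $\varepsilon_2$, observe that $\|\widehat h_0-h\|_\infty\le CM\lambda$. This suffices if $\nu<CL$, because then $T\lesssim L$. Suppose that $\nu\ge CL$. If $T>N$, use $\widehat h_1$ and $R_0\le\Delta$. If $T\le N$, use whichever of $\widehat h_0,\widehat h_1,\widehat h_2$ has the smallest bound, together with $R_0\le\sqrt s\lambda$.

For $\varepsilon_3$, write

$$\widehat h_3-h=\big(\mathrm{ST}(\widetilde\Theta,\tau/\sqrt\nu)-\Theta^*\big)x+(\widehat\Theta-\Theta^*)(\bar g-x)+\Theta^*\zeta.$$

In $\ell_\infty$ norm, the first term is at most $C\lambda\sqrt{\Psi/T}$ and the other two are at most $C\lambda_N$.

The master uses the estimator attached to the smallest $\varepsilon_i$, so $\|\widehat\beta-\beta^*\|_\infty\le C\varepsilon$. Hard thresholding at this level removes every coordinate outside $\operatorname{supp}\beta^*$ and at most doubles the bound. All three inequalities in (4.1) follow. □

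### A.2 Proof of Corollary 4.6

In the first case $\varepsilon_1\lesssim\lambda_N$. In the second, $\min(s,s'^2)L/T\lesssim1/m$, so $\varepsilon_2\lesssim M\lambda_N$. □

### A.3 Proof of Theorem 4.7

Symbols introduced here are local to this subsection and to Appendix B.5.

For each of the two summands of $\mathcal R$, we construct a prior and a set $J$ with three properties:

- $\beta^*$ has exactly one nonzero coordinate $j$ in $J$;
- $\beta_{\min}$ is at least a constant times that summand;
- no function $\hat\jmath$ of the messages equals $j$ with probability above $1/2$.

This proves the theorem. Indeed, $\hat\jmath=\operatorname{argmax}_{j'\in J}|\widehat\beta_{j'}|$ equals $j$ whenever $\|\widehat\beta-\beta^*\|_\infty<\beta_{\min}/2$ or the support is correct. Since we average over a prior, we may fix the shared randomness and that of the master.

For the first summand, take $J=[d]$, $\Sigma^*=I$, $\mu_2=0$ and $\mu_1=\sqrt{L/(4N)}\,e_j$ with $j$ uniform. The Kullback–Leibler divergence of the full sample from the case $\mu_1=0$ is at most $L/16$, so Fano's inequality applies. The rest of the proof concerns the second summand.

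**Step 1: the prior.** Put $c_0=10^{-4}$, $u=s_0-1$, $v=\lfloor(s-1)/u\rfloor$ and

$$\alpha=\sqrt{\frac{c_0L}n},\qquad x_*=\log\big(1+v(e^{L/(8u)}-1)\big),\qquad a=\min\Big\{\frac1{20u},\ \alpha,\ \sqrt{\frac{x_*}{1200\,T}}\Big\}.$$

We have $\max\{L/(8u),\log(1+vL/(8u))\}\le x_*\le2L$. Since $u\ge s_0/2$, $v\ge s/(4u)$ and $T\ge m$, it follows that

$$u^2x_*\ge c\Psi,\qquad na^2\le c_0L,\qquad ma^2\le L. \tag{A.1}$$

Let $J$ consist of $p=\lfloor d/2\rfloor$ coordinates. Among the others, fix $uv$ disjoint blocks of size $q=\lfloor p/(uv)\rfloor$, indexed by $(i,z)\in[u]\times[v]$. Draw, uniformly and independently, an index $j\in J$, a coordinate $S_{iz}$ from each block, and $z_1,\dots,z_u\in[v]$. Denote this collection by $\varpi$. Let $S=\{S_{iz}\}$, $A_i=S_{iz_i}$, $A=\{A_1,\dots,A_u\}$ and $A_{<i}=\{A_1,\dots,A_{i-1}\}$. Set

$$\mu_1=\alpha1_S,\qquad\mu_2=0,\qquad\Sigma^*=I+\tfrac a2(e_j1_A^\top+1_Ae_j^\top).$$

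With $w=e_j-\frac a21_A$, direct calculation gives

$$\Theta^*=I-e_je_j^\top+\frac{ww^\top}{1-ua^2/4},\qquad\beta^*=\alpha1_S-\frac{\alpha ua/2}{1-ua^2/4}\,w.$$

The columns of $\Theta^*$ have at most $u+1\le s'$ nonzero entries, and $\|\beta^*\|_0=uv+1\le s$. Since $ua\le1/20$, the spectrum of $\Sigma^*$ lies in $[1/2,2]$, $\|\Theta^*\|_1\le2$, and $\|\beta^*\|_2\le2\alpha\sqrt s\le1$. Finally $\beta_{\min}\ge\alpha ua/2$, which by (A.1) is at least a constant times the second summand of $\mathcal R$.

**Step 2: one worker.** Represent an observation with mean $\mu$ as $(Z+Z')/\sqrt2$, where $Z\sim N(0,2\Sigma^*-I)$ and $Z'\sim N(\sqrt2\mu,I)$ are independent. Let $\xi$ be $n_1^{-1/2}$ times the sum of the $Z'$ in the first class. It is sufficient for all the $Z'$, and

$$\xi\sim N(\vartheta1_S,I),\qquad\vartheta^2=2n_1\alpha^2\le c_0L.$$

Stack the vectors $Z$ as the rows of an $n\times d$ matrix. Call its columns $y_{j'}$ for $j'\in J$ and $W_k$ for $k\notin J$. The message $\Pi$ is generated from $\xi$ and these columns by a kernel that does not depend on $\varpi$.

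Fix $j$ and $\xi$, and write $y=y_j$. For a set $U$ of at most $u$ coordinates outside $J$, let $P_U$ be the law under which

$$y=a\sum_{k\in U}W_k+\sqrt{1-|U|a^2}\;\epsilon,$$

where $\epsilon$ and all columns other than $y$ are independent $N(0,I_n)$. Write $E_U$ for its expectation. The true conditional law is $P_A$. Define

$$\iota=\log\frac{P_\emptyset(\Pi\mid y,W)}{P_\emptyset(\Pi\mid W)},\qquad\kappa=\min\{n,\max\{1,\lceil\iota\rceil\}\}\in[n].$$

Thus $\kappa$ measures how much the message reveals about column $j$. We call $(\xi,W,\Pi,\kappa)$ the *record* of the worker. Let $\ell_{U,k}>0$ be the likelihood ratio of $(W,\Pi,\kappa)$ under $P_{U\cup\{k\}}$ with respect to $P_U$.

Put $t=8a^2$. Let $\mathcal H$ be the partition of $[n]$ into singletons if $2tn>1$, and let $\mathcal H=\{[n]\}$ otherwise. Write $\mathbb P$ and $\mathbb E$ for the joint law of the prior and the data. For $H\in\mathcal H$, put $\mathbb 1_H=\mathbb 1\{\kappa\in H\}$, $\pi(H)=\mathbb E[\mathbb 1_H\mid\varpi]$ and

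$$F_{iz}(H)=\mathbb E\big[(\ell_{A_{<i},S_{iz}}-1)\mathbb 1_H\mid\varpi\big],\qquad G(H)=\mathbb E\big[(e^{2t\kappa}-1)\mathbb 1_H\mid\varpi\big]+t\sum_{h\in H}e^{-h/2}.$$

The following lemma says that a record is worth about $\kappa$ observations for testing one edge.

**Lemma A.5.** *For every worker, $\mathbb E\kappa\le6B/d$. For all $i$, $z$ and $H\in\mathcal H$, the quantity*

$$\delta_{iz}(H)=\big(F_{iz}(H)-\mathbb 1\{z=z_i\}G(H)\big)_+$$

*satisfies $\mathbb E\,\delta_{iz}(H)\le1/(smn)$.*

**Step 3: a reference law.** Use a superscript $l$ for the $l$-th worker, and set

$$\Lambda_{iz}=\prod_{l=1}^m\ell^{\,l}_{A_{<i},S_{iz}},\qquad\bar\Lambda_i=\frac1v\sum_{z=1}^v\Lambda_{iz}.$$

Define a second law $\mathbb Q$ for $\varpi$ and the records as follows. Draw $j$, $S$ and the $\xi^l$ as before, and complete the records using $P_\emptyset$. Then draw $z_1,\dots,z_u$ in order, taking $z_i=z$ with probability proportional to $\Lambda_{iz}$.

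Under $\mathbb Q$ the messages are independent of $j$, so $\mathbb Q(\hat\jmath=j)\le1/p$. The likelihood ratio of the records under $P_A$ with respect to $P_\emptyset$ telescopes to $\prod_i\Lambda_{iz_i}$. Therefore

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^u\bar\Lambda_i. \tag{A.2}$$

**Step 4: combining the workers.** Let $H_l\in\mathcal H$ be the cell containing $\kappa^l$, and let $\mathcal F$ be generated by $\varpi,H_1,\dots,H_m$. The records are independent given $\mathcal F$, so

$$\mathbb E[\Lambda_{iz}\mid\mathcal F]=\prod_l\Big(1+\frac{F^l_{iz}(H_l)}{\pi^l(H_l)}\Big).$$

Define the nonnegative $\mathcal F$-measurable variables

$$X=\sum_l\log\Big(1+\frac{G^l(H_l)}{\pi^l(H_l)}\Big),\qquad Y_i=\sum_{l,z}\frac{\delta^l_{iz}(H_l)}{\pi^l(H_l)}.$$

The product above is at most $e^{X+Y_i}$ for $z=z_i$, and at most $e^{Y_i}$ otherwise. By Jensen's inequality,

$$\mathbb E[\log\bar\Lambda_i\mid\mathcal F]\le\log\Big(1+\frac{e^X-1}{v}\Big)+Y_i. \tag{A.3}$$

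Averaging over $H_l$ cancels the denominators in $Y_i$. Since $uv\le s$ and $|\mathcal H|\le n$, Lemma A.5 gives $\sum_i\mathbb EY_i\le1$.

We next bound $\mathbb EX$, using $\sum_{h\ge1}e^{-h/2}\le2$. If $\mathcal H=\{[n]\}$, then $2t\kappa^l\le1$, and the $l$-th term of $X$ has mean at most $4t\mathbb E\kappa^l+2t$. Otherwise that term is at most $2t\kappa^l+te^{-\kappa^l/2}/\pi^l(H_l)$, whose mean is at most $2t\mathbb E\kappa^l+2t$. In both cases

$$\mathbb EX\le6t\sum_l\mathbb E\kappa^l\le288a^2T\le x_*/4.$$

Hence $\mathcal G=\{X\le x_*\}$ has probability at least $3/4$. By (A.2), (A.3) and the definition of $x_*$,

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\log\frac{d\mathbb P}{d\mathbb Q}\Big]\le\frac L8+1.$$

Apply the log-sum inequality on $\mathcal G\cap\{\hat\jmath=j\}$ and on $\mathcal G\cap\{\hat\jmath\ne j\}$, and use $x\log x\ge-1/e$. The left side is then at least $\mathbb P(\mathcal G,\hat\jmath=j)\log p-2/e$. For large $d$ this gives $\mathbb P(\mathcal G,\hat\jmath=j)\le1/4$, and so $\mathbb P(\hat\jmath=j)\le1/2$. □

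### A.4 Proof of Corollary 4.8

If $T>N$, then $\varepsilon_2\lesssim\sqrt{L/N}$ because $sL\le n$. Assume that $T\le N$, and put $\Psi'=\min(s,s'^2)L$. Up to constants, $\min(\varepsilon_1,\varepsilon_2)$ is (1.4) with $\Psi'$ in place of $\Psi$.

In case 1 we have $\Psi\ge sL\log2\gtrsim\Psi'$. Outside case 1 we have $s_0=s'$ and $\Psi\ge s'^2\log2$. Thus $\Psi'\lesssim L\Psi$ always, which proves the first claim. In case 2, $\Psi\ge\delta s'^2L\gtrsim\Psi'$.

Suppose that case 3 holds and case 1 does not. If $T\ge C_0M^4s'^3L$, then $\varepsilon_3$ is available. If not, then $\Psi/T\gtrsim1/(s'L)\ge s'^2L/n$. The third entry of the minimum in (1.4) can then be dropped, and $\min(\varepsilon_1,\varepsilon_2)\lesssim\mathcal R$.

Finally, $\mathcal R\lesssim\sqrt{L/N}$ is equivalent to $\min\{m,\ ms_0^2L/n,\ d\Psi/B\}\lesssim1$, which is (4.2). □

### A.5 Proof of Theorem 4.10

Appendix A.1 shows that $\operatorname{supp}\bar\beta\subseteq\operatorname{supp}\beta^*$ and $\|\bar\beta-\beta^*\|_\infty\le C\varepsilon<\beta_{\min}$. Hence all signs agree. Necessity follows from Theorem 4.7 and Corollary 4.8. □

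## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The first claim holds because $\|\operatorname{pol}(U)\|_2\le1$. Let $X_t=G_t-A_tV_t$, and let $\mathbb E_t$ denote expectation given the first $t-1$ pairs. Then $\mathbb E_tX_t=\Sigma^*(\Theta^*G-V_t)$. For $U_t=\sinh(\eta E_{t-1})=\sum_i\sigma_ip_iq_i^\top$, we have

$$\langle U_t,\Sigma^*(\Theta^*G-V_0)\rangle\le KR\sum_i\sigma_i,\qquad\langle U_t,\Sigma^*\operatorname{pol}(U_t)\rangle=\sum_i\sigma_ip_i^\top\Sigma^*p_i\ge\frac1K\sum_i\sigma_i.$$

Hence $\langle U_t,\mathbb E_tX_t\rangle\le0$.

Let $\Phi_t$ be the sum of the entries of $\cosh(\eta E_t)$. For real $x,y$,

$$\cosh(x+y)\le\cosh x+y\sinh x+(e^{|y|}-1-|y|)\cosh x.$$

Since $\eta\omega=\sqrt{L/\nu}$ is small, the sub-exponential assumption gives $\mathbb E_t\Phi_t\le(1+CL/\nu)\Phi_{t-1}$. Thus $\mathbb E\Phi_\nu\le d^2e^{CL}$, and Markov's inequality yields $\eta\|E_\nu\|_{\infty,\infty}\le CL$ w.h.p. Finally,

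$$G-\Sigma^*\bar V=\frac{E_\nu}\nu-\frac1\nu\sum_t(X_t-\mathbb E_tX_t),$$

and Theorem C.1 bounds the last term. □

### B.2 Proof of Lemma A.2

For each coordinate, share independent variables $\varrho_i=\|N(0,I_3)\|_2$ and $U_i\sim\mathrm{Unif}[-\frac12,\frac12]$. With $w_i=2\sigma\varrho_i$, send the integer nearest to $x_i/w_i+U_i$. The decoder subtracts $U_i$ and multiplies by $w_i$.

Given $\varrho_i$, the error is uniform on $[-\sigma\varrho_i,\sigma\varrho_i]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so the error is $N(0,\sigma^2)$.

A prefix code for the integers uses at most $C[1+\log(1+|x_i|/\sigma)+\log(1+1/\varrho_i)]$ bits for coordinate $i$. By concavity, the middle terms sum to at most $p\log(1+\|x\|_2/(\sigma\sqrt p))$. Since $\mathbb E(1+1/\varrho_i)\le2$, the last terms sum to more than $Cp$ with probability at most $2^pe^{-Cp}$. □

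### B.3 Proof of Lemma A.3

For fixed $b$ and $w$, the variable $w^\top(D_t-Z_tZ_t^\top b)$ has sub-exponential norm at most $C\|w\|_2(\Delta+\|b\|_2)$. By Theorem C.1, $\beta^*$ is therefore feasible in (1.2) w.h.p.

Suppose that $n\ge C_0sL$, and let $\delta=b_0-\beta^*$. Optimality gives $\|\delta\|_1\le2\sqrt s\|\delta\|_2$, and feasibility gives $\|\widehat\Sigma\delta\|_\infty\le C\lambda$. By Theorem C.2,

$$c\|\delta\|_2^2\le\delta^\top\widehat\Sigma\delta\le C\lambda\sqrt s\|\delta\|_2.$$

Thus $\|\delta\|_2\le CR_0$ and $\|\delta\|_1\le Cs\lambda$. If $n<C_0sL$, then $\|b_0-\beta^*\|_2\le\Delta\le CR_0$ as well. Lemma A.1, applied conditionally on $I_1$, now gives w.h.p.

$$\|b_1-\beta^*\|_2\le CR_0,\qquad\|\Sigma^*(b_1-\beta^*)\|_\infty\le C\lambda.$$

Averaging over workers proves the bounds on $\Sigma^*h$.

If $s'<s$, the argument used for $b_0$ applies to each CLIME column, because $\|\Theta^*e_j\|_2\le K$. The projection at most doubles the error, so $\|\Omega-\Theta^*\|_1\le Cs'\sqrt{L/n}$. If $s\le s'$, Lemma A.1 gives $\|\Sigma^*\Omega-I\|_{\infty,\infty}\le C\sqrt{L/n}$. In both cases $\|\Omega\|_2\le C$ and $\|b\|_2\le C\Delta$. Now write

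$$\widetilde\beta-\beta^*=(\Omega-\Theta^*)^\top\Sigma^*(\beta^*-b)+\Omega^\top\big(g(b)-\Sigma^*(\beta^*-b)\big).$$

The $\ell_\infty$ norm of the first term is at most

$$\min\big\{\|\Omega-\Theta^*\|_1\|\Sigma^*(\beta^*-b)\|_\infty,\ \|\Sigma^*\Omega-I\|_{\infty,\infty}\|\beta^*-b\|_1\big\}\le C\Delta s_0L/n.$$

Condition on the first two folds of all workers. After averaging over workers, each coordinate of the second term is a mean of $mn_0$ independent centered variables with sub-exponential norm at most $C\Delta$. It is therefore $O(\lambda_N)$ w.h.p. The same holds for the sampling parts of $\zeta$ and $\Theta^*\zeta$. Each averaged transmission error is $N(0,\Delta^2I/N)$, and contributes $O(\lambda_N)$ both before and after multiplication by $\Theta^*$. This proves the stated inequalities.

It remains to count bits. Let $\mathbf Z$ have rows $Z_t$, $t\in I_3$. By Theorem C.1, w.h.p. $\|\mathbf Z\|_2\le C(\sqrt d+\sqrt n)$, and $\|\mathbf Zb\|_2\le C\Delta\sqrt n$ for $b\in\{b_0,b_1\}$. The mean of the $D_t$ has norm at most $C(\Delta+\sqrt{d/n})$. So the three vectors of step 2 have norm at most $C\Delta(1+\sqrt{d/n})$. The concatenated observations of step 3 have norm at most $C\sqrt{n_Bd}$. By Lemma A.2, the total length is at most $Cd\log(2+n/d)+Cn_Bd$. This is at most $B$ when the constant in $n_B$ is small and $C_0$ is large. □

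### B.4 Proof of Lemma A.4

The bound on $\widehat h_1$ follows from Lemma A.1 after multiplying by $\Theta^*$. In the same way, the matrix thresholded in (3.4) is within $CM\sqrt{L/\nu}$ of $\Theta^*$ entrywise. Hence $D=\widehat\Theta-\Theta^*$ vanishes outside the support of $\Theta^*$, and

$$\max\{\|D\|_1,\|D\|_\infty,\|D\|_2\}\le CMs'\sqrt{L/\nu},\qquad\|De_j\|_2\le CM\sqrt{s'L/\nu}.$$

This gives the bound on $\widehat h_2$. From now on let $\nu\ge CM^4s'^3L$, so that $\|D\|_\infty\le C$ and $\|\widehat\Theta\|_2\le C$. Condition on the first $\nu$ pooled observations. Expanding (3.4) gives

$$\widetilde\Theta-\Theta^*=-D^\top\Sigma^*D-\widehat\Theta^\top(\widetilde\Sigma-\Sigma^*)\widehat\Theta.$$

Fix $j$. The first term satisfies $\sqrt\nu\|D^\top\Sigma^*De_j\|_2\le CM^2s'^{3/2}L/\sqrt\nu\le C\sqrt L$.

For the second term, let $\theta=\widehat\Theta e_j$, which we may assume nonzero. Put $\Gamma=\Sigma^*+I$, $\sigma^2=\theta^\top\Gamma\theta$ and $y_t=\theta^\top\widetilde Z_t/\sigma\sim N(0,1)$. Then $\widetilde Z_t=\Gamma\theta y_t/\sigma+Z_t^\perp$, where $Z_t^\perp$ is Gaussian, independent of $y_t$, with covariance at most $\Gamma$. Therefore

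$$(\widetilde\Sigma-\Sigma^*)\theta=\Gamma\theta\Big(\frac1\nu\sum_ty_t^2-1\Big)+\frac\sigma\nu\sum_ty_tZ_t^\perp.$$

W.h.p. the bracket is $O(\sqrt{L/\nu})$. Conditionally on such $(y_t)$, we obtain

$$\sqrt\nu(\widetilde\Theta-\Theta^*)e_j=Z+w,\qquad Z\text{ centered Gaussian},\quad\operatorname{Cov}Z\preceq CI,\quad\|w\|_2\le C\sqrt L.$$

Divide $x$ by $C\lambda$, so that $\|x\|_\infty\le1$ and $\|x\|_2^2\le s$. As $\widetilde\Theta$ is symmetric, it suffices to show that w.h.p.

$$\sqrt\nu\,\big|x^\top\big(\mathrm{ST}(\widetilde\Theta,\tau/\sqrt\nu)-\Theta^*\big)e_j\big|\le C\sqrt\Psi.$$

If $s'>s$, then $\tau=0$ and the left side is $|x^\top(Z+w)|\le C\sqrt{sL}\le C\sqrt\Psi$ w.h.p.

Let $s'\le s$ and $S_j=\operatorname{supp}(\Theta^*e_j)$. The coordinates in $S_j$ contribute at most $s'\tau+C\sqrt{s'L}\le C\sqrt\Psi$ w.h.p. The others contribute $f(Z+w)$, where $f(z)=\sum_{i\notin S_j}x_i\,\mathrm{ST}(z_i,\tau)$. The function $f$ is odd, and $\mathbb P(|Z_i|>\tau/2)\le2e^{-c\tau^2}$. By Markov's inequality, the set

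$$\mathcal A=\Big\{z:\ f(z)\le0,\ \sum_ix_i^2\mathbb 1\{|z_i|>\tau/2\}\le8se^{-c\tau^2}\Big\}$$

contains $Z$ with probability at least $1/4$. Gaussian concentration for the distance to $\mathcal A$ shows that w.h.p. $Z+w=z+\delta$, with $z\in\mathcal A$ and $\|\delta\|_2\le C\sqrt L$.

The $i$-th summand of $f$ can differ between $z$ and $z+\delta$ only if $|z_i|>\tau/2$ or $|\delta_i|>\tau/2$. Hence

$$f(Z+w)\le\|\delta\|_2\sqrt{8se^{-c\tau^2}}+\frac{2\|\delta\|_2^2}\tau\le C\sqrt{sLe^{-c\tau^2}}+\frac{CL}\tau.$$

Put $y=sL/s'^2$, and choose the constant in $\tau$ so that $c\tau^2\ge\log(1+y)$. Then $sLe^{-c\tau^2}\le s'^2y/(1+y)\le\Psi$. Also $L/\tau\le C\sqrt\Psi$, because $\Psi\ge s'L$. Replacing $x$ by $-x$ bounds $-f$ in the same way. A union bound over $j$ finishes the proof. □

### B.5 Proof of Lemma A.5

Put $\chi=e^{50na^2}-1$. For a set $U$ as in Appendix A.3, let $\rho=a/\sqrt{1-|U|a^2}\le1.01a$, and let $\epsilon$ be the standardized residual of $y$ under $P_U$. If $V$ is nonempty and disjoint from $U$, with $|U\cup V|\le u$, then

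$$\mathcal L_V:=\frac{dP_{U\cup V}}{dP_U}=\mathcal M_{\rho\sqrt{|V|}}\Big(\epsilon,\ |V|^{-1/2}\sum_{k\in V}W_k\Big),$$

where $\mathcal M$ is the Mehler kernel of Lemma C.3. That lemma gives

$$1\le E_U[\mathcal L_V\mathcal L_{V'}]=(1-\rho^2|V\cap V'|)^{-n}\le(1+\chi)^{|V\cap V'|},\qquad\max_{\theta\le2\rho}\|\mathcal M_\theta-1\|_4^2\le\chi. \tag{B.1}$$

Note also that $\ell_{U,k}=E_U[\mathcal M_\rho(\epsilon,W_k)\mid W,\Pi,\kappa]$.

**Step 1: a worker cannot locate $S$.** Given $\xi$, the $S_{iz}$ are independent. Within its block, $S_{iz}=k$ with probability proportional to $\varphi_k=e^{\vartheta\xi_k-\vartheta^2/2}$. Let $\eta_{iz}$ be the sum of the squares of these probabilities. The $\eta_{iz}$ are i.i.d., and their mean $\bar\eta$ is the expected posterior probability of the true position.

At the true position $\mathbb E\varphi_k=e^{\vartheta^2}$, and at any other position $\mathbb E\varphi_k^{-1}=e^{\vartheta^2}$. Drop the true position from the normalizing sum and use convexity of $1/x$. This gives

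$$\bar\eta\le\frac{e^{2\vartheta^2}}{q-1}\le Csd^{2c_0-1}.$$

Define $\Xi\ge0$ by $\Xi^2=\prod_{i,z}(1+\eta_{iz}\chi)-1$. For large $d$ we have $s\bar\eta\chi\le1$, and so $\mathbb E\Xi\le\sqrt{2s\bar\eta\chi}$. Below we fix $j$, $(z_i)$ and $\xi$, and write $\mathbb E_\xi$ for the posterior average over $S$.

**Step 2: hidden edges barely affect a fixed statistic.** Fix $U$ and $f\in L^2(P_U)$. Let $V$ consist of the positions in a fixed collection of at most $u-|U|$ blocks not meeting $U$. Then

$$\mathbb E_\xi\,|E_{U\cup V}f-E_Uf|\le\|f\|_{L^2(P_U)}\,\Xi. \tag{B.2}$$

To see this, let $\sigma_V$ be the sign of the difference. The left side equals $E_U[f\,\mathbb E_\xi\sigma_V(\mathcal L_V-1)]$. By Cauchy–Schwarz and (B.1), its square is at most $\|f\|^2\,\mathbb E_\xi[(1+\chi)^{|V\cap V'|}-1]$, where $V'$ is an independent copy of $V$. This is at most $\|f\|^2\Xi^2$.

We can now bound $\mathbb E\kappa$. Since $E_\emptyset e^{-\iota}\le1$, the negative part of $\iota$ has mean at most $1$. Thus $E_\emptyset\kappa\le2+I(y_j;\Pi\mid W)$. The columns are independent under $P_\emptyset$, so these mutual informations sum over $j\in J$ to at most $B$. Applying (B.2) with $U=\emptyset$, $V=A$ and $f=\kappa$ gives

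$$\mathbb E\kappa\le2+B/p+n\sqrt{2s\bar\eta\chi}\le6B/d.$$

**Step 3: decoupling.** Fix $U$ and $H$. Under $P_U$, let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given $(W,\Pi,\kappa)$. For $k=S_{iz}$ in a block not meeting $U$, we claim that

$$\mathbb E_\xi\Big|E_U\big[(\ell_{U,k}-1)^2\mathbb 1_H\big]-E_U\big[(\mathcal M_{\rho^2}(\epsilon,\epsilon')-1)\mathbb 1_H\big]\Big|\le2\chi\sqrt{n\eta_{iz}}. \tag{B.3}$$

Obtain $\tilde\epsilon$ and $\tilde\epsilon'$ by adding independent $N(0,\frac34I_n)$ vectors to $\epsilon/2$ and $\epsilon'/2$. Put $\zeta=(\tilde\epsilon,\tilde\epsilon',\mathbb 1_H)$ and

$$\Phi(\zeta,w)=\mathbb 1_H\,\big(\mathcal M_{2\rho}(\tilde\epsilon,w)-1\big)\big(\mathcal M_{2\rho}(\tilde\epsilon',w)-1\big).$$

By the semigroup identity in Lemma C.3, the first expectation in (B.3) is the mean of $\Phi$ under the joint law $Q_1$ of $(\zeta,W_k)$. The second is its mean under the product $Q_0$ of the marginals.

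Under either law, each of $(\tilde\epsilon,W_k)$ and $(\tilde\epsilon',W_k)$ is a pair of independent standard Gaussian vectors. So $\Phi$ has second moment at most $\chi^2$ under both, by (B.1). By Cauchy–Schwarz, the two means differ by at most

$$2\chi\Big(\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\Big)^{1/2}\le2\chi\sqrt{I(\zeta;W_k)}.$$

The $W_k$ are independent, and $\zeta$ is defined without reference to $k$. Therefore

$$\sum_kI(\zeta;W_k)\le I(\zeta;W)\le I(\tilde\epsilon;\epsilon)+I(\tilde\epsilon';\epsilon')+\log2=n\log\tfrac43+\log2\le n.$$

Cauchy–Schwarz over the posterior of $k$ proves (B.3).

**Step 4: the decoupled term.** For each $h\in[n]$, we find a function $\Gamma\ge1$ of the record such that

$$E_U[\mathcal M_{\rho^2}(\epsilon,\epsilon')\mid W,\Pi,\kappa]\le\Gamma^t\ \text{ on }\{\kappa=h\},\qquad E_U[\Gamma\,\mathbb 1\{\kappa=h\}]\le e^h.$$

If $h<n$, then $\iota\le h$ on $\{\kappa=h\}$. The posterior density $\phi$ of $\epsilon$ with respect to $N(0,I_n)$ is thus bounded by

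$$\Gamma=\frac{e^hP_\emptyset(\Pi\mid W)}{P_U(\Pi,\kappa=h\mid W)}.$$

Summing over messages gives the second property. By hypercontractivity, the conditional expectation is $\|\mathcal T_\rho\phi\|_2^2\le\|\phi\|_{1+\rho^2}^2\le\Gamma^{2\rho^2}\le\Gamma^t$.

If $h=n$, let $\Gamma$ be the conditional mean of $\Gamma'=\exp\{(n+\|\epsilon\|_2^2+\|\epsilon'\|_2^2)/8\}$. The formula in Lemma C.3 gives $\mathcal M_{\rho^2}(\epsilon,\epsilon')\le\Gamma'^{\,t}$, so Jensen's inequality gives the first property. The second holds because $E_U\Gamma'\le e^{n/8}2^{n/2}\le e^n$.

Since $t\le1/4$, we have $\Gamma^t\le e^{2th}(1+te^{-2h}\Gamma)\le e^{2th}+te^{-3h/2}\Gamma$. Summing over $h\in H$ yields

$$E_U\big[(\mathcal M_{\rho^2}(\epsilon,\epsilon')-1)\mathbb 1_H\big]\le E_U\big[(e^{2t\kappa}-1)\mathbb 1_H\big]+t\sum_{h\in H}e^{-h/2}. \tag{B.4}$$

**Step 5: conclusion.** Take $U=A_{<i}$, $k=S_{iz}$ and $f=(\ell_{U,k}-1)\mathbb 1_H$. By (B.1), $\|f\|_{L^4(P_U)}\le\sqrt\chi$. The mean

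$$E_Uf=P_{U\cup\{k\}}(\kappa\in H)-P_U(\kappa\in H)$$

vanishes if $H=[n]$. Otherwise $16na^2>1$, so $\chi\ge1$, and (B.2) applies to $\mathbb 1_H$ with $V=\{k\}$. In both cases $\mathbb E_\xi|E_Uf|\le\sqrt\chi\,\Xi$.

If $z\ne z_i$, then $A\setminus U$ is independent of $(U,k)$ given $\xi$. Hence (B.2) gives $\mathbb E_\xi|E_Af|\le2\sqrt\chi\,\Xi$.

If $z=z_i$, then $E_{U\cup\{k\}}f^2\le\chi\sqrt{1+\chi}$ by Cauchy–Schwarz. By (B.2) with base set $U\cup\{k\}$, replacing $E_Af$ by $E_{U\cup\{k\}}f$ costs at most $\sqrt{\chi(1+\chi)}\,\Xi$ on average. Moreover,

$$E_{U\cup\{k\}}f=E_U\big[(\ell_{U,k}-1)^2\mathbb 1_H\big]+E_Uf.$$

Apply (B.3) and (B.4) to the first term. Then replace $E_U$ by $E_A$ on the right side of (B.4). By (B.2) this costs at most $\chi\Xi$, since $e^{2t\kappa}-1\le\chi$. Altogether,

$$\mathbb E_\xi\Big(E_Af-E_A\big[(e^{2t\kappa}-1)\mathbb 1_H\big]-t\sum_{h\in H}e^{-h/2}\Big)_+\le3\sqrt{\chi(1+\chi)}\,\Xi+2\chi\sqrt{n\eta_{iz}}.$$

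The quantities $F_{iz}(H)$ and $G(H)$ are averages of the corresponding terms over $\xi$ given $\varpi$. Use Jensen's inequality, Step 1, $s\le n$ and $\chi\le50na^2e^{50na^2}$. For every $z$, we obtain

$$\mathbb E\,\delta_{iz}(H)\le C\chi\sqrt{(1+\chi)n\bar\eta}\le Cna^2\sqrt{ns}\;d^{76c_0-1/2}.$$

Finally, $ma^2\le L$ and $n^5s^3\le(n^6s^3)^{8/9}\le d^{8/9}$. Hence $smn\,\mathbb E\delta_{iz}(H)\le CLd^{76c_0-1/18}$, which is at most $1$ for $d\ge d_0$. □

## C Auxiliary Lemmas and Theorems

The following standard facts are used above.

**Theorem C.1** (concentration; see Vershynin, 2010).

1. *If martingale differences $X_1,\dots,X_\nu$ have conditional sub-exponential norm at most $\omega$, then $\mathbb P(|\nu^{-1}\sum_tX_t|>\omega y)\le2e^{-c\nu\min(y,y^2)}$. The proof for independent variables applies with conditional moment generating functions.*
2. *A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$.*
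3. *An $n\times d$ standard Gaussian matrix has expected spectral norm at most $\sqrt n+\sqrt d$.*

**Theorem C.2** (Theorem 1 in Raskutti et al., 2010). *Let $\mathbf Z\in\mathbb R^{n\times d}$ have i.i.d. $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-cn}$, every $v\in\mathbb R^d$ satisfies*

$$\frac{\|\mathbf Zv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\max_j\Sigma_{jj}\log d}n}\,\|v\|_1.$$

**Lemma C.3** (Mehler kernel and hypercontractivity; Nelson, 1973). *For $0\le\theta<1$ and $x,y\in\mathbb R^n$, let*

$$\mathcal M_\theta(x,y)=(1-\theta^2)^{-n/2}\exp\Big(\frac{2\theta x^\top y-\theta^2(\|x\|_2^2+\|y\|_2^2)}{2(1-\theta^2)}\Big).$$

*This is the density of a $\theta$-correlated pair of standard Gaussian vectors relative to an independent pair. Let $\mathcal T_\theta$ be the integral operator with this kernel. All norms refer to the standard Gaussian measure.*

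1. *For $W\sim N(0,I_n)$, $\mathbb E[\mathcal M_\theta(x,W)\mathcal M_{\theta'}(W,y)]=\mathcal M_{\theta\theta'}(x,y)$.*
2. *For a $\theta'$-correlated pair $(W,W')$ with $0\le\theta'\le1$, $\mathbb E\mathcal M_\theta(W,W')=(1-\theta\theta')^{-n}$.*
3. *$\|\mathcal T_\theta f\|_q\le\|f\|_p$ whenever $1<p\le q$ and $\theta^2\le(p-1)/(q-1)$.*

*In particular, applying part 3 on $\mathbb R^{2n}$ with parameter $1/\sqrt3$ gives, for $\theta<1/3$,*

$$\|\mathcal M_\theta-1\|_4^2\le\|\mathcal M_{3\theta}-1\|_2^2=(1-9\theta^2)^{-n}-1.$$
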